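\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\md}{\,\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\bn}{\mathbf n}
\newcommand{\pe}{\pi_\eps}
\newcommand{\LHD}{\Lambda^{\mathrm{HD}}}
\newcommand{\LOL}{\Lambda^{\mathrm{OL}}}
\newcommand{\Lin}{\Lambda^{\mathrm{in}}}
\newcommand{\Lout}{\Lambda^{\mathrm{out}}}

\title{Optimal Entropy Decay Rates for Hybrid Stochastic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

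\begin{abstract}
The hybrid sampler of Engquist, Ren and Yang runs a drift-free diffusion inside a switching region and overdamped Langevin dynamics outside it. We determine its optimal rate of convergence in relative entropy at low temperature $\eps$. Up to a relative error $O(\eps\log(1/\eps))$, this rate is the smaller of an inner rate and an outer rate. The sum of two energy barriers in the previously known bound is thereby replaced by their maximum. When the minimizers form a nondegenerate manifold, we also find the leading prefactor of the inner rate in every dimension and codimension. As a consequence, we obtain a sharp criterion, with no symmetry assumption, for a switching region containing all critical points to accelerate entropy decay exponentially.
\end{abstract}

\section{Introduction}\label{SEC:Intro}

Let $F$ be a potential on a state space $\Omega\subseteq\R^d$, and let $\eps>0$ be a temperature. Many computations in statistics and molecular simulation require samples from the Gibbs distribution
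\[
\pe(x)=Z^{-1}e^{-F(x)/\eps},\qquad Z=\int_\Omega e^{-F/\eps}\md x .
\]
The overdamped Langevin dynamics $\mathrm dX_t=-\nabla F(X_t)\md t+\sqrt{2\eps}\md W_t$ converges to $\pe$ in relative entropy at the optimal rate $\LOL=2\eps\lambda_{\rm LSI}$, where $\lambda_{\rm LSI}$ is the log-Sobolev constant of $\pe$. For a multi-well potential this rate is typically $e^{-(E+o(1))/\eps}$, with $E>0$ the critical energy barrier \cite{HKS,MS}. State-dependent diffusion coefficients and time changes have been studied as remedies; see \cite{BZ,BV,ERY24,LPRSS,RS}.

Engquist, Ren and Yang \cite{ERY} proposed to use a drift-free diffusion only in a region $\Omega_-$ on whose boundary $F$ takes a constant value $F_0$, and to keep the Langevin dynamics elsewhere. For $\Omega_-=\{F<F_0\}$, their main convergence theorem \cite[Section~3.3]{ERY} states that the optimal entropy decay rate $\LHD$ of this hybrid dynamics satisfies
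\begin{equation}\label{EQ:Old}
\LHD\ \ge\ e^{-h/\eps}\,\LOL,\qquad h=F_0-\min F .
\end{equation}
They point out that this bound is qualitative. Their evidence for acceleration is a computation of mean transition times in a radial landscape, together with numerical experiments. We know of no later improvement of \eqref{EQ:Old}.

In this work we identify $\LHD$ to leading order. Let $\Lin$ be the slowest of the rates of the drift-free diffusion reflected in the components of $\Omega_-$. It lies between $c\eps e^{-h/\eps}$ and $Ce^{-h/\eps}$. In the setting of \eqref{EQ:Old}, with $F_0$ a regular value, Theorem~\ref{THM:Main} gives
\begin{equation}\label{EQ:New}
\LHD=\bigl(1+O(\eps\log\tfrac1\eps)\bigr)\min\{\Lin,\LOL\}.
\end{equation}
No assumption is made on the critical points of $F$. The true barrier is therefore $\max\{E,h\}$, whereas \eqref{EQ:Old} gives $E+h$. The theorem also covers switching regions in which $F$ rises above $F_0$, with $\LOL$ replaced by an outer rate. These are the regions that can accelerate sampling.

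We then compute the prefactor of $\Lin$ (Theorem~\ref{THM:Prefactor}). Depending on the dimension and codimension of the set of minimizers, it is a constant multiple of $1$, $\sqrt\eps$, $1/\log(1/\eps)$ or $1/\log^2(1/\eps)$. Each constant is either explicit or given by a variational problem that does not involve $\eps$. For the radial double well of \cite{ERY} in dimensions $d\le3$, we obtain a closed formula.

The closest results for drift-free and gradient-free samplers are lower bounds on the rate, obtained by comparison with a reference measure \cite{BZ,ERY24}. That argument gives the estimate $\Lin\ge c\eps e^{-h/\eps}$, which is not of the correct order in any case of Theorem~\ref{THM:Prefactor}. Our proof of \eqref{EQ:New} starts from the splitting of entropy over a partition, which Menz and Schlichting \cite{MS} used for Langevin dynamics. Errors are measured in an Orlicz-type norm taken from \cite{BR,BG}. The inner problem is an entropy analogue of eigenvalue problems with concentrated mass, where concentration on a hypersurface is known to produce a Steklov-type limit \cite{GKL,LP}.

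Section~\ref{SEC:Setting} defines the dynamics and the rates. Section~\ref{SEC:Entropy} proves the entropy estimates and the main theorem. Section~\ref{SEC:Prefactor} determines the prefactors, and Section~\ref{SEC:Comparison} compares the hybrid and Langevin dynamics. Section~\ref{SEC:Concl} discusses the scope of the results.

\section{Hybrid dynamics and its optimal rate}\label{SEC:Setting}

\subsection{Sharp-interface dynamics}

As in \cite{ERY}, the state space is either a bounded $C^2$ domain with reflection at the boundary (Case~I) or $\R^d$ (Case~II). We assume throughout:
\begin{itemize}
\item[\bf(F-a)] $F\in C^2(\overline\Omega)$ is bounded below, and $Z<\infty$ for some $\eps>0$.
\item[\bf(F-b)] $\Omega_-\Subset\Omega$ is a nonempty open set with $C^2$ boundary $\Gamma$ and outer normal $\bn$. On $\Gamma$ we have $F=F_0$ and $\bn\cdot\nabla F>0$.
\end{itemize}
We put $\Omega_+=\Omega\setminus\overline{\Omega_-}$ and denote the finitely many components of $\Omega_-$ by $D_j$. The \emph{full-level-set setting} is the special case $\Omega_-=\{F<F_0\}$.

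The temperature is always taken sufficiently small, and
\[
L:=\log(1/\eps).
\]
Positive constants $c,C$ may depend on $F,\Omega,\Omega_-$, but not on $\eps$ or on test functions. By (F-a), $|\log Z|\le C/\eps$. We fix the Sobolev exponent $q=2d/(d-2)$ if $d\ge3$, and $q=4$ otherwise. The Lebesgue mean of $f$ on $D$ is written $f_D$.

The hybrid dynamics is $\mathrm dX_t=b(X_t)\md t+\sqrt{2a(X_t)}\md W_t$, where
\[
(a,b)=\bigl(\eps e^{(F-F_0)/\eps},\,0\bigr)\ \text{ in }\Omega_-,\qquad
(a,b)=(\eps,-\nabla F)\ \text{ in }\Omega\setminus\Omega_- .
\]
Its generator is $\pe^{-1}\nabla\cdot(w\nabla\,\cdot\,)$ with conductance $w=a\pe$. Thus $w=\kappa:=\eps e^{-F_0/\eps}/Z$ in $\Omega_-$, and $w=\eps\pe$ in $\Omega_+$. The Dirichlet form is
\[
\cE(f)=\cE_-(f)+\cE_+(f),\qquad \cE_\pm(f)=\int_{\Omega_\pm}|\nabla f|^2w\md x,\qquad f\in H^1(\pe).
\]
If $P_t$ is the associated Markov semigroup, the law at time $t$ is $\rho(t)=\pe P_t(\rho_0/\pe)$.

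\begin{remark}
In Case~I this is the solution constructed in \cite{ERY} from regularized coefficients $a_\delta$. Indeed, $a_\delta\to a$ boundedly and almost everywhere, and the energy estimate bounds $\rho_\delta/\pe$ in $L^2_tH^1_x$. Every limit is therefore the unique variational solution associated with $\cE$.

In Case~II, \cite{ERY} assumes both $\nabla F\in L^\infty$ and $\int e^{\alpha|x|^2}\pe\md x<\infty$ for some $\alpha>0$. These hypotheses are incompatible, since the first forces $\pe$ to decay at most exponentially. We do not assume that $\nabla F$ is bounded.
\end{remark}

\subsection{Inner and outer rates}

For a finite measure $m$ of total mass $|m|$, let
\[
\Ent_m(f^2)=\int f^2\log\frac{|m|f^2}{\int f^2\md m}\md m
=\inf_{t>0}\int\Bigl(f^2\log\frac{f^2}t-f^2+t\Bigr)\md m .
\]
The last integrand is nonnegative. Hence $\Ent_m$ is homogeneous and \emph{monotone} in $m$, as observed by Holley and Stroock \cite{HS}. Let $\cA$ be the space of bounded Lipschitz functions on $\Omega$. Quotients with zero denominator are omitted from all suprema and infima. We recall a standard fact; see \cite[Section~5.2]{BGL}.

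\begin{lemma}\label{LMMA:Decay}
The number $\LHD:=\inf_{f\in\cA}4\cE(f)/\Ent_{\pe}(f^2)$ is the largest $\Lambda$ such that
\begin{equation}\label{EQ:Decay}
\KL(\rho(t)\|\pe)\le e^{-\Lambda t}\,\KL(\rho_0\|\pe)
\end{equation}
for all $t\ge0$ and all probability densities $\rho_0$ of finite relative entropy.
\end{lemma}
\begin{proof}
If $u_0$ is bounded above and away from zero, then so is $u_t=P_tu_0$, and $\frac{\mathrm d}{\mathrm dt}\Ent_{\pe}(u_t)=-4\cE(\sqrt{u_t})$ for $t>0$. Density of $\cA$ in $H^1(\pe)$ and Gr\"onwall's inequality give \eqref{EQ:Decay} with $\Lambda=\LHD$. General data follow by truncation and lower semicontinuity. Conversely, differentiate \eqref{EQ:Decay} at $t=0$ with $u_0$ proportional to $f^2+\theta$, and let $\theta\downarrow0$.
\end{proof}

The same formula with $a\equiv\eps$ defines $\LOL$. For a component $D$ of $\Omega_-$, set
\[
V=F-\min_{\overline D}F,\qquad h_D=F_0-\min_{\overline D}F>0,\qquad \mathrm dm=e^{-V/\eps}\mathbf 1_D\md x .
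\]
The optimal rate of the drift-free diffusion reflected in $D$ is
\begin{equation}\label{EQ:Inner}
\Lambda_D=\frac{4\eps e^{-h_D/\eps}}{K_\eps},\qquad
K_\eps=\sup_{f\ \rm Lipschitz}\frac{\Ent_m(f^2)}{\int_D|\nabla f|^2\md x}.
\end{equation}
Let $\cA_0\subset\cA$ consist of the functions that are constant on each $D_j$. We define
\[
h=\max_jh_{D_j},\qquad \Lin=\min_j\Lambda_{D_j},\qquad
\Lout=\inf_{f\in\cA_0}\frac{4\eps\int|\nabla f|^2\md\pe}{\Ent_{\pe}(f^2)} .
\]
The outer rate is the Langevin rate with each $D_j$ collapsed to a point. Since the hybrid and Langevin forms agree on $\cA_0$,
\begin{equation}\label{EQ:Trivial}
\LHD\le\Lout,\qquad \LOL\le\Lout .
\end{equation}

\section{Entropy estimates and the optimal exponential rate}\label{SEC:Entropy}

We first show how entropy changes when a test function is perturbed. We then modify test functions near $\Gamma$ so as to decouple the two regions.

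\subsection{Stability of the entropy}

For a probability measure $\mu$, we use the following norm, as in Barthe and Roberto \cite{BR}:
\[
N(g)^2=N_\mu(g)^2=\sup\Bigl\{\int g^2\phi\md\mu:\ \phi\ge0,\ \int e^\phi\md\mu\le9\Bigr\}.
\]

\begin{lemma}\label{LMMA:Norm}
Let $f,g$ be bounded and $\alpha\in\R$.
\begin{itemize}
\item[(i)] $\Ent_\mu((g+\alpha)^2)\le N(g)^2\le\Ent_\mu(g^2)+\|g\|_2^2\log9$.
\item[(ii)] If $p>2$, $\|g\|_2^2\le A$, $\|g\|_p^2\le B$ and $B\ge eA$, then
\[
N(g)^2\le A\Bigl(\log9+\frac p{p-2}\log\frac BA\Bigr).
\]
In particular, $N(g)\le C_p\|g\|_p$.
\item[(iii)] $\bigl|\Ent_\mu((f+g)^2)-\Ent_\mu(f^2)\bigr|\le16N(g)\bigl(N(f-\alpha)+N(g)\bigr)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Rothaus' lemma \cite[Lemma~5.1.4]{BGL} states that $\Ent_\mu((g+\alpha)^2)\le\Ent_\mu(g^2)+2\|g\|_2^2$. The right side is at most $\int g^2\phi\md\mu$ for $\phi=\log_+(e^2g^2/\|g\|_2^2)$, and $\int e^\phi\md\mu\le1+e^2<9$. The second bound follows from the entropy inequality $\int g^2\phi\md\mu\le\Ent_\mu(g^2)+\|g\|_2^2\log\int e^\phi\md\mu$.

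(ii) Jensen's inequality for the probability measure $g^2\mu/\|g\|_2^2$ gives
\begin{equation}\label{EQ:Jensen}
\int g^2\log\frac{g^2}{\|g\|_2^2}\md\mu\le\frac p{p-2}\|g\|_2^2\log\frac{\|g\|_p^2}{\|g\|_2^2}.
\end{equation}
Now use (i) and the fact that $x\log(B/x)$ increases on $(0,B/e]$.

(iii) Put $f_t=f+tg$ and $\lambda=\|f_t\|_2$. The map $t\mapsto\Ent_\mu(f_t^2)$ is $C^1$. Its derivative is $2\int gf_t\log(f_t^2/\lambda^2)\md\mu$, understood as zero when $\lambda=0$. For $s\ge0$ we have
\[
s|\log s^2|\le4|s-1|\log(e+s^2),
\]
because $s|\log s|\le2|s-1|$ for $s\le2$ and $s\le2(s-1)$ for $s\ge2$. The function $\phi=\log(e+f_t^2/\lambda^2)$ is admissible in the definition of $N$. By Cauchy--Schwarz, the derivative is at most $8N(g)N(|f_t|-\lambda)$ in absolute value. Finally,
\[
\bigl||f_t|-\lambda\bigr|\le|f_t-\alpha|+\|f_t-\alpha\|_2 ,
\]
and $N(\|u\|_2)^2=\|u\|_2^2\log9\le N(u)^2$ for every $u$. Thus $N(|f_t|-\lambda)\le2N(f_t-\alpha)$. Integration over $t\in[0,1]$ proves (iii).
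\end{proof}

We also need the rough size of the inner rate.

\begin{lemma}\label{LMMA:Rough}
For each component $D$, we have $c\eps^{d/2}\le m(D)\le C$ and $c\eps\le K_\eps\le C$. Consequently, $c\eps e^{-h/\eps}\le\Lin\le Ce^{-h/\eps}$.
\end{lemma}
\begin{proof}
The measure $m$ is dominated by Lebesgue measure. The upper bound on $K_\eps$ follows from monotonicity, Lemma~\ref{LMMA:Norm}(i)--(ii), and the Sobolev--Poincar\'e inequality on $D$. By (F-b), $V$ attains its minimum at an interior point $z$. Hence $e^{-V/\eps}\ge c$ on $B(z,\sqrt\eps)$. A fixed bump function rescaled to this ball has entropy at least $c\eps^{d/2}$ and Dirichlet integral $C\eps^{d/2-1}$.
\end{proof}

\subsection{Decoupling across the interface}

Let $s$ be the signed distance to $\Gamma$, positive in $\Omega_+$. Choose $s_0,c_0>0$ so that $x=z+s\bn(z)$, with $z\in\Gamma$ and $|s|\le3s_0$, are coordinates on a collar in $\Omega$ where $s\in C^2$ and $\partial_sF\ge c_0$. Fix a smooth function $\zeta:\R\to[0,1]$ that equals $1$ on $[-s_0,s_0]$ and is supported in $(-2s_0,2s_0)$. Write
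\[
S_j=\{z+s\bn(z):z\in\partial D_j,\ 0\le s<2s_0\}.
\]

For $f\ge0$, let $\alpha_j$ be its $L^2$ norm with respect to $\pe(\,\cdot\mid D_j)$. Let $\widehat f$ equal $\alpha_j$ on $D_j$ and $f$ outside $\Omega_-$. Direct substitution gives
\begin{equation}\label{EQ:Split}
\Ent_{\pe}(f^2)=\sum_j\Ent_{\pe|_{D_j}}(f^2)+\Ent_{\pe}(\widehat f^{\,2}),
\end{equation}
where the restrictions $\pe|_{D_j}$ are not normalized. The function $\widehat f$ jumps across $\Gamma$. The next lemma removes the jump at a negligible cost in energy.

\begin{lemma}\label{LMMA:Flatten}
If $f\in\cA$, $f\ge0$ and $\cE(f)=1$, then there is $f_0\in\cA_0$ with
\[
\cE(f_0)\le\cE_+(f)+C\eps,\qquad N_{\pe}(\widehat f-f_0)^2\le C\eps^{-1-d/2}.
\]
\end{lemma}
\begin{proof}
Put $g_j=f-\alpha_j$. Define $f_0=\alpha_j$ on $D_j$, $f_0=f-\zeta(s)g_j$ on $S_j$, and $f_0=f$ elsewhere.

By Lemma~\ref{LMMA:Rough}, the density of $\pe(\,\cdot\mid D_j)$ is at most $C\eps^{-d/2}$. The triangle and Poincar\'e inequalities therefore give $|\alpha_j-f_{D_j}|^2\le C\eps^{-d/2}\int_{D_j}|\nabla f|^2$. By the trace theorem,
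\begin{equation}\label{EQ:Trace}
\kappa\int_{\partial D_j}g_j^2\le C\eps^{-d/2}.
\end{equation}
Along a normal segment in $S_j$ we have $w(0)=\kappa$ and $w(s)\le e^{-c_0(s-t)/\eps}w(t)$ for $0\le t\le s$. Hence
\[
\sqrt{w(s)}\,|g_j(s)|\le\sqrt\kappa\,e^{-c_0s/(2\eps)}|g_j(0)|
+\int_0^se^{-c_0(s-t)/(2\eps)}\sqrt{w(t)}\,|\partial_tg_j(t)|\md t .
\]
Apply Young's convolution inequality, integrate over $\partial D_j$, and use \eqref{EQ:Trace}. For $0\le s_1<2s_0$, this yields
\begin{equation}\label{EQ:Hardy}
\int_{S_j\cap\{s\ge s_1\}}g_j^2\,w\md x\le C\eps^{1-d/2}e^{-c_0s_1/\eps}+C\eps^2 .
\end{equation}

On $S_j$ we have $|\nabla f_0|\le|\nabla f|+C|g_j|\mathbf 1_{\{s\ge s_0\}}$. Taking $s_1=s_0$ gives $\cE(f_0)^{1/2}\le\cE_+(f)^{1/2}+C\eps$, which proves the first claim.

The difference $v=\widehat f-f_0$ equals $\zeta g_j$ on $S_j$ and vanishes elsewhere. Since $w=\eps\pe$ on $S_j$, taking $s_1=0$ gives $\|v\|_{L^2(\pe)}^2\le C\eps^{-d/2}$. Both $w$ and $\pe$ lie between $e^{-C/\eps}$ and $e^{C/\eps}$ on $S_j$. Thus \eqref{EQ:Hardy} and the unweighted Sobolev inequality on $S_j$ give $\|v\|_{L^q(\pe)}^2\le e^{C/\eps}$. The second claim follows from Lemma~\ref{LMMA:Norm}(ii).
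\end{proof}

In the other direction, test functions for the inner problem can be extended at almost no cost.

\begin{lemma}\label{LMMA:Extend}
We have $\LHD\le(1+C\eps L)\Lin$.
\end{lemma}
\begin{proof}
Fix $D=D_j$ and a Lipschitz function $f$ on $D$ with $\int_D|\nabla f|^2=1$. Extend it to $S_j$ by
\[
f(z+s\bn)=f_D+\zeta(s)\bigl(f(z-s\bn)-f_D\bigr),
\]
and by $f_D$ to the rest of $\Omega$. Then $\|f-f_D\|_{H^1(\Omega)}\le C$.

Let $\eta=\eps L/c_0$. Define $\Psi(x)=x-\eta\zeta(s)\nabla s$ in the collar of $\partial D$, and $\Psi(x)=x$ elsewhere. This is a $C^1$ diffeomorphism with derivative $I+O(\eta)$. It maps $D\cup(S_j\cap\{s<\eta\})$, where $w\le\kappa$, onto $D$. On the rest of $S_j$ we have $w\le\eps\kappa$. Therefore $\widetilde f=f\circ\Psi$ satisfies
\[
\cE(\widetilde f)\le\kappa(1+C\eta)(1+C\eps)\le\kappa(1+C\eps L).
\]

Within $D$, the difference $\widetilde f-f$ is bounded in $L^q(\mathrm dx)$ and supported in $\{s>-2s_0\}$, where $V\ge c_0s_0$. For $\mu=m/m(D)$ it follows that $N_\mu(\widetilde f-f)\le e^{-c/\eps}$, while $N_\mu(f-f_D)\le C\eps^{-d/(2q)}$. Lemma~\ref{LMMA:Norm}(iii) gives $\Ent_m(\widetilde f^2)\ge\Ent_m(f^2)-e^{-c/\eps}$.

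By monotonicity, $\Ent_{\pe}(\widetilde f^2)\ge\kappa\eps^{-1}e^{h_D/\eps}\Ent_m(\widetilde f^2)$. Testing $\LHD$ with $\widetilde f$ and taking the supremum over $f$, we find
\[
\LHD\,(K_\eps-e^{-c/\eps})\le4\eps e^{-h_D/\eps}(1+C\eps L).
\]
Since $K_\eps\ge c\eps$, the claim follows from \eqref{EQ:Inner}.
\end{proof}

\subsection{Optimal rate for the hybrid dynamics}

We can now prove the main result.

\begin{theorem}\label{THM:Main}
Assume {\rm(F-a)} and {\rm(F-b)}, in Case~I or Case~II. There is a constant $C$ such that, for all sufficiently small $\eps$, the optimal rate in \eqref{EQ:Decay} satisfies
\begin{equation}\label{EQ:Main}
(1-C\eps)\min\{\Lin,\Lout\}\ \le\ \LHD\ \le\ \bigl(1+C\eps\log\tfrac1\eps\bigr)\min\{\Lin,\Lout\}.
\end{equation}
In the full-level-set setting, \eqref{EQ:Main} also holds with $\Lout$ replaced by $\LOL=2\eps\lambda_{\rm LSI}$.
\end{theorem}
\begin{proof}
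The upper bound follows from \eqref{EQ:Trivial} and Lemma~\ref{LMMA:Extend}. For the lower bound we may assume $\Lout>0$. Put $M=4/\min\{\Lin,\Lout\}$, so that $M\ge ce^{h/\eps}$ by Lemma~\ref{LMMA:Rough}.

Since $\cE(|f|)=\cE(f)$, it suffices to consider $f\in\cA$ with $f\ge0$ and $\cE(f)=1$. The sum over $j$ in \eqref{EQ:Split} is at most $M\cE_-(f)$. For the function $f_0$ of Lemma~\ref{LMMA:Flatten},
\[
\Ent_{\pe}(f_0^2)\le M\cE(f_0)\le M(\cE_+(f)+C\eps).
\]
The space $\cA_0$ is linear and contains the constants. Testing $\Lout$ with $1+tf_0$ and letting $t\to0$ gives $2\operatorname{Var}_{\pe}(f_0)\le M\cE(f_0)$. Testing it also with $f_0-\alpha$, where $\alpha=\int f_0\md\pe$, we obtain $N_{\pe}(f_0-\alpha)^2\le CM$ from Lemma~\ref{LMMA:Norm}(i). Lemmas~\ref{LMMA:Norm}(iii) and~\ref{LMMA:Flatten} now show that
\[
\Ent_{\pe}(\widehat f^{\,2})-\Ent_{\pe}(f_0^2)\le C\eps^{-1-d/2}\sqrt M\le\eps M .
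\]
Adding these bounds gives $\Ent_{\pe}(f^2)\le M(1+C\eps)$, which proves \eqref{EQ:Main}.

In the full-level-set setting, $a\le\eps$ everywhere. Hence $\LHD\le\LOL\le\Lout$, and both inequalities remain true with $\LOL$ in place of $\Lout$.
\end{proof}

\begin{remark}
The regularized coefficient $a_\delta$ of \cite{ERY} equals $a$ where $|s|\ge\delta$. Elsewhere it is a convex combination of $\eps$ and $\eps e^{(F-F_0)/\eps}$. In the collar, $a$ is the smaller of these two numbers. Thus $a_\delta\ge a$, and the lower bound in \eqref{EQ:Main} holds for the regularized dynamics uniformly in $\delta\le3s_0$.
\end{remark}

\section{Low-temperature asymptotics of the inner rate}\label{SEC:Prefactor}

We fix a component $D$ of $\Omega_-$ and determine $K_\eps$ to leading order. Only the lowest minima in $D$ contribute, and we assume nothing about the other critical points.

\subsection{The set of minimizers and the limiting constants}

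In this section we assume:
\begin{itemize}
\item[\bf(F-c)] $\cM=\{x\in D:V(x)=0\}$ is a smooth compact submanifold without boundary, possibly disconnected, of dimension $k$ and codimension $n=d-k\ge1$. For each $z\in\cM$, the restriction $H_z$ of $\nabla^2F(z)$ to the normal space is positive definite.
\end{itemize}
The case $k=0$ is that of finitely many nondegenerate minima. We identify each normal space with $\R^n$ and write $\mathrm dz$ for volume on $\cM$, or counting measure if $k=0$. Set
\[
Q_z(y)=\tfrac12\,y\cdot H_zy,\qquad \mathrm d\sigma=(2\pi)^{n/2}(\det H_z)^{-1/2}\md z .
\]
For $k=0$, let $\gamma$ be the measure $e^{-Q_z(y)}\md y\md z$ on $\cM\times\R^d$. The following constants do not depend on $\eps$:
\begin{align*}
K_1&=\sup_f\frac{\Ent_\sigma(f^2)}{\int_D|\nabla f|^2\md x}\quad(n=1),&
K_2&=\sup_{u,\alpha}\frac{\Ent_\sigma(u^2)}{\sum_z(u(z)-\alpha)^2}\quad(k=0),\\
K_3&=\sup_G\frac{\Ent_\gamma(G^2)}{\sum_z\int|\nabla_yG(z,y)|^2\md y}\quad(k=0),&
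\beta&=\inf_{z,\varphi}\frac{\int|\nabla\varphi|^2\md y}{\int\varphi^2e^{-Q_z}\md y}\quad(n\ge3).
\end{align*}
Here $f$ is Lipschitz on $D$, $u:\cM\to\R$, $\alpha\in\R$, $z\in\cM$ and $\varphi\in C_c^\infty(\R^n)$. The functions $G(z,\cdot)$ are Lipschitz and equal to one common constant outside a compact set.

\subsection{Reduction to the normal directions}

Fix $\eta\in(0,\frac12)$, which will tend to zero after $\eps$. Choose $r_0<1$ so that the tube
\[
T=\{z+y:\ z\in\cM,\ y\text{ normal at }z,\ |y|<r_0\}\Subset D
\]
has coordinates $(z,y)$ in which
\[
\mathrm dx=J\md y\md z,\qquad |J-1|\le\eta,\qquad |V-Q_z(y)|\le\eta Q_z(y).
\]
Constants $c,C$ may now depend on $\eta$, but those implicit in $O(\eta)$ do not. Let $\nu=m|_T/m(T)$. Rescaling $y$ by $\sqrt\eps$ and using Taylor's formula, we see that
\begin{equation}\label{EQ:Marginal}
\text{the $z$-marginal of $m|_T$ is }(1+o(1))\,\eps^{n/2}\sigma,\quad\text{uniformly on }\cM .
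\end{equation}
The same is true after restriction to $|y|\le L\sqrt\eps$.

We call a Lipschitz function $f$ \emph{normalized} if $\int_D|\nabla f|^2=1$. We then write
\[
g=f-f_D,\qquad I(z)=\int_{|y|<r_0}|\nabla_yg(z+y)|^2\md y .
\]
Thus $\|g\|_{L^q(D)}\le C$ and $\int I\md z\le(1-\eta)^{-1}$. All estimates below are uniform over normalized $f$.

\begin{lemma}\label{LMMA:Local}
Let $T'\subset D$ be a fixed open neighborhood of $\cM$. For normalized $f$,
\[
0\le\Ent_m(f^2)-\Ent_{m|_{T'}}(f^2)\le e^{-c/\eps}.
\]
\end{lemma}
\begin{proof}
The first inequality is monotonicity. Let $\mu$ and $\nu'$ be the normalizations of $m$ and $m|_{T'}$. On $(D\times T',\mu\otimes\nu')$, put $v(x,x')=\mathbf 1_{\{x\notin T'\}}(g(x')-g(x))$. Then $f(x)+v(x,x')$ has the law of $f$ under $\nu'$. Both densities are at most $C\eps^{-d/2}$, and $V\ge c$ outside $T'$. Hence $\|v\|_q\le e^{-c/\eps}$, while $N_\mu(g)$ and $N_{\nu'}(g)$ grow at most polynomially in $1/\eps$. By Lemma~\ref{LMMA:Norm}, $|\Ent_\mu(f^2)-\Ent_{\nu'}(f^2)|\le e^{-c/\eps}$, and both entropies grow at most polynomially. Since $m(D\setminus T')\le e^{-c/\eps}$, the claim follows.
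\end{proof}

For $0<t_1<t_2$, let $\vartheta_{t_1,t_2}(t)$ equal $1$ for $t\le t_1$, equal $0$ for $t\ge t_2$, and be affine in $\log t$ in between. As a radial function on $\R^2$, it has Dirichlet integral $2\pi/\log(t_2/t_1)$. We denote by $\bar\varphi(t)$ the mean of $\varphi$ on the centered ball $B_t\subset\R^n$, and by $\bar g(z,t)$ the corresponding mean of $g(z+\cdot)$.

\begin{lemma}\label{LMMA:Fiber}
Let $\varphi$ be Lipschitz.
\begin{itemize}
\item[(i)] If $n\le2$ and $c>0$, then, uniformly in $1\le R\le\infty$,
\[
\Bigl(\int_{B_R}|\varphi-\bar\varphi(1)|^4e^{-c|y|^2}\md y\Bigr)^{1/2}\le C\int_{B_R}|\nabla\varphi|^2\md y .
\]
\item[(ii)] If $n=2$ and $t_1\le t_2$, then $|\bar\varphi(t_1)-\bar\varphi(t_2)|^2\le\frac{\log(t_2/t_1)}{2\pi}\int_{B_{t_2}}|\nabla\varphi|^2$.
\item[(iii)] If $n\ge3$, there is a Lipschitz function $\chi$, compactly supported in $T$ and equal to $1$ on a neighborhood $T'$ of $\cM$, such that $\int|\nabla(\chi g)|^2\le(1+\eta)^2$ for all normalized $f$.
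\end{itemize}
\end{lemma}
\begin{proof}
(i) For $t\ge1$, the scaled Sobolev--Poincar\'e inequality gives $\|\varphi-\bar\varphi(t)\|_{L^4(B_t)}\le Ct\|\nabla\varphi\|_{L^2(B_t)}$. Averaging over $B_1$ gives the same bound for $|\bar\varphi(1)-\bar\varphi(t)|$. Hence $\|\varphi-\bar\varphi(1)\|_{L^4(B_t)}\le Ct^2\|\nabla\varphi\|_{L^2(B_t)}$. Now sum over shells of unit width.

(ii) For $0<\tau<1$, Cauchy--Schwarz along rays gives the stated bound for the means over the circles of radii $\tau t_1$ and $\tau t_2$. Average against $2\tau\md\tau$.

(iii) Hardy's inequality in each normal ball gives $\int_Tg^2|y|^{-2}\md x\le C\|g\|_{H^1(D)}^2\le C$. Take $\chi=\vartheta_{t_1,r_0/2}(|y|)$. Then $|\nabla\chi|\le1/(|y|\log(r_0/2t_1))$, so $\|g\nabla\chi\|_{L^2}\le\eta$ when $t_1$ is small enough.
\end{proof}

\subsection{Sharp prefactors}

\begin{theorem}\label{THM:Prefactor}
Assume {\rm(F-a)--(F-c)}. As $\eps\to0$, we have $\Lambda_D=(1+o(1))\,p_\eps\,e^{-h_D/\eps}$, where
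\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{rll}
{\rm(a)}&p_\eps=\dfrac{4\sqrt\eps}{K_1}&\text{if $n=1$ and $\cM$ is not a single point},\\
{\rm(b)}&p_\eps=\dfrac{16\pi}{K_2\log(1/\eps)}&\text{if $k=0$, $d=2$ and $\cM$ is not a single point},\\
{\rm(c)}&p_\eps=\dfrac4{K_3}&\text{if $\cM$ is a single point, or if $k=0$ and $d\ge3$},\\
{\rm(d)}&p_\eps=\dfrac{64\min_z\sqrt{\det H_z}}{k\log^2(1/\eps)}&\text{if $k\ge1$ and $n=2$},\\
{\rm(e)}&p_\eps=\dfrac{8\beta}{k\log(1/\eps)}&\text{if $k\ge1$ and $n\ge3$}.
\end{array}
\]
These cases exhaust {\rm(F-c)}, and in each of them the constant is positive and finite.
\end{theorem}
\begin{proof}
By \eqref{EQ:Inner}, we must show that $K_\eps\sim4\eps/p_\eps$. By Lemma~\ref{LMMA:Local}, we may restrict $m$ to any fixed neighborhood of $\cM$. In the upper bounds $f$ is normalized, and $N=N_\nu$ unless stated otherwise.

\medskip\noindent
(a) \emph{We show that $K_\eps\sim\sqrt\eps K_1$.} Put $u(z+y)=g(z)$. By the trace theorem, $\|u\|_{L^p(\sigma)}\le C$ for some $p\in(2,q]$. Hence $0<K_1<\infty$ and $N(u)\le C$. Since $|g(z+y)-g(z)|^2\le|y|I(z)$, we have $\|g-u\|_{L^2(\nu)}^2\le C\sqrt\eps$. Also $\|g-u\|_{L^p(\nu)}^2\le C\eps^{-1/p}$, because $\nu$ has density at most $C\eps^{-1/2}$. Lemma~\ref{LMMA:Norm}(ii) gives $N(g-u)^2\le C\sqrt\eps L\to0$. Lemma~\ref{LMMA:Norm}(iii), \eqref{EQ:Marginal} and monotonicity then yield
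\[
\Ent_{m|_T}(f^2)=\sqrt\eps\,\bigl(\Ent_\sigma(f^2)+o(1)\bigr)
\]
uniformly in $f$. Taking the supremum proves (a).

\medskip\noindent
(b) \emph{We show that $K_\eps\sim\eps LK_2/(4\pi)$.} Lemma~\ref{LMMA:Norm} shows that $K_2<\infty$. Put $u(z)=\bar g(z,\sqrt\eps)$, regarded also as a function on $T$. After rescaling, Lemma~\ref{LMMA:Fiber}(i) gives $N(g-u)\le C\|g-u\|_{L^4(\nu)}\le C$. Here $\sum_zI(z)\le1$ and $|\bar g(z,r_0)|\le C$, so Lemma~\ref{LMMA:Fiber}(ii) gives
\[
\Bigl(\sum_zu(z)^2\Bigr)^{1/2}\le\sqrt{L/(4\pi)}+C .
\]
In particular, $N(u)\le C\sqrt L$. By Lemma~\ref{LMMA:Norm}(iii) and \eqref{EQ:Marginal},
\[
\Ent_{m|_T}(f^2)\le(1+o(1))\,\eps\Ent_\sigma((f_D+u)^2)+C\eps\sqrt L\le(1+o(1))\frac{\eps LK_2}{4\pi}.
\]

Conversely, given any $u$ and $\alpha$, take $f=\alpha+(u(z)-\alpha)\vartheta_{L\sqrt\eps,r_0}(|y|)$ in $T$ and $f=\alpha$ elsewhere. Its Dirichlet integral is asymptotic to $4\pi L^{-1}\sum_z(u(z)-\alpha)^2$. Restricting $m$ to $|y|\le L\sqrt\eps$ shows that its entropy is at least $(1-o(1))\eps\Ent_\sigma(u^2)$.

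\medskip\noindent
(c) \emph{We show that $K_\eps\sim\eps K_3$.} Finiteness of $K_3$ follows from Lemma~\ref{LMMA:Norm}, together with Sobolev's inequality if $d\ge3$ and Lemma~\ref{LMMA:Fiber}(i) if $d\le2$.

We claim that there is a neighborhood $T'\subset T$ of $\cM$, independent of $f$ and $\eps$, with the following property. For every normalized $f$ there is a function $G$, admissible for $K_3$, such that
\[
G(z,y)=f(z+y)\ \text{ on }T',\qquad \sum_z\int|\nabla_yG|^2\md y\le1+O(\eta).
\]
If $d\ge3$, use $f_D+\chi g$ from Lemma~\ref{LMMA:Fiber}(iii). If $d=1$, continue $f|_T$ linearly to zero on both sides, with sufficiently small slopes. If $d=2$, consider the annuli $2^{-i}r_0<|y|<2^{1-i}r_0$ for $1\le i\le\lceil1/\eta\rceil$. One of them carries Dirichlet integral at most $\eta$. Across this annulus, interpolate with a radial cutoff from $f$ to its mean on the annulus, and keep that constant outside. The scale-invariant Poincar\'e inequality bounds the added energy by $O(\eta)$. This proves the claim.

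On $T'$ we have $e^{-V/\eps}\le e^{-(1-\eta)Q_z/\eps}$. Monotonicity and rescaling by $\sqrt{\eps/(1-\eta)}$ give $\Ent_{m|_{T'}}(f^2)\le(1+O(\eta))\eps K_3$.

Conversely, let $G$ be admissible. Take $f(z+y)=G(z,y/\sqrt\eps)$ in $T$, extended by the common constant. Restricting $m$ to $|y|<R\sqrt\eps$ gives
\[
\liminf_{\eps\to0}\frac{K_\eps}\eps\ge\frac{\Ent_{\gamma|_{\{|y|<R\}}}(G^2)}{\sum_z\int|\nabla_yG|^2\md y}.
\]
Let $R\to\infty$ and take the supremum over $G$.

\medskip\noindent
(d) \emph{We show that $K_\eps\sim\sigma_*k\eps L^2/(32\pi)$}, where $\sigma_*=2\pi/\min_z\sqrt{\det H_z}$ is the maximal density of $\sigma$. Put $u(z)=\bar g(z,\sqrt\eps)$. Lemma~\ref{LMMA:Fiber}(i) and H\"older's inequality in each normal disc give $\|g-u\|_{L^2(\nu)}^2\le C\int I\md z\le C$. Jensen's inequality gives $\|g\|_{L^q(\nu)}^q+\|u\|_{L^q(\nu)}^q\le C/\eps$. By Lemma~\ref{LMMA:Norm}(ii), $N(g-u)^2\le CL$. Lemma~\ref{LMMA:Norm}(i) then yields
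\begin{equation}\label{EQ:Codim2}
\Ent_\nu(f^2)^{1/2}\le N(u)+C\sqrt L\le\Bigl(\int u^2\phi\md\nu\Bigr)^{1/2}+C\sqrt L,
\end{equation}
where $\phi=\log_+(9u^2/\|u\|_{L^2(\nu)}^2)$, or $\phi=0$ if $u=0$. The function $\phi$ depends only on $z$, and $\int_\cM e^\phi\md z\le C$ by \eqref{EQ:Marginal}.

We split $u$ at a radius adapted to $\phi$:
\[
t(z)=\max\{\sqrt\eps,\ r_0e^{-\phi(z)/k}\},\qquad u_2(z)=\bar g(z,t(z)),\qquad u_1=u-u_2 .
\]
Lemma~\ref{LMMA:Fiber}(ii) gives the pointwise bound
\begin{equation}\label{EQ:Pointwise}
\phi u_1^2\le\frac{I}{2\pi}\,\phi\Bigl(\frac L2-\frac\phi k\Bigr)_+\le\frac{kL^2}{32\pi}\,I .
\end{equation}
For $u_2$, Jensen's inequality gives $\int t^2|u_2|^q\md z\le C\int_T|g|^q\le C$. The exponents $q/2$ and $d/2$ are conjugate, and $2d/q=d-2=k$. Hence
\[
\int\phi u_2^2\md z=\int(\phi t^{-4/q})(t^{4/q}u_2^2)\md z\le C\Bigl(\int\phi^{d/2}t^{-k}\md z\Bigr)^{2/d}.
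\]
Where $\phi\le kL$, the last integrand is at most $CL^{d/2}e^\phi$. Where $\phi>kL$, we have $t^{-k}\le\eps^{-k/2}\le e^{\phi/2}$, so it is at most $Ce^\phi$. Thus $\int\phi u_2^2\md z\le CL$. Combining this with \eqref{EQ:Marginal}, \eqref{EQ:Codim2} and \eqref{EQ:Pointwise}, we obtain
\[
\Ent_{m|_T}(f^2)\le(1+O(\eta)+o(1))\,\frac{\sigma_*k\eps L^2}{32\pi}.
\]

For the lower bound we use the following consequence of Jensen's inequality:
\begin{equation}\label{EQ:Support}
\Ent_m(f^2)\ge\log\frac{m(D)}{m(f\ne0)}\int f^2\md m .
\end{equation}
Let $z_0$ be a point of maximal density for $\sigma$, and set
\[
\ell=\eps^{1/4},\qquad\psi(z)=(1-|z-z_0|/\ell)_+,\qquad f(z+y)=\psi(z)\,\vartheta_{L\sqrt\eps,\,\ell/L}(|y|).
\]
Then $\int\psi^2\md z\asymp\ell^k$. The part of $\nabla f$ in which $\psi$ is differentiated has squared $L^2$ norm $O(\ell^k/L^2)$. Therefore
\[
\int|\nabla f|^2\md x\sim\frac{8\pi}L\int\psi^2\md z,\qquad
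\int f^2\md m\sim\eps\sigma_*\int\psi^2\md z,\qquad
\frac{m(f\ne0)}{m(D)}\le C\eps^{k/4}.
\]
Now \eqref{EQ:Support} gives $K_\eps\ge(1-o(1))\,\eps\sigma_*\cdot\frac{kL}4\cdot\frac L{8\pi}$, as required.

\medskip\noindent
(e) \emph{We show that $K_\eps\sim k\eps L/(2\beta)$.} Hardy's inequality gives $\beta>0$. Take $\chi$ and $T'$ from Lemma~\ref{LMMA:Fiber}(iii). Applying the definition of $\beta$ in each normal space, after rescaling, we find
\[
\int_{T'}g^2\md m\le(1+\eta)\iint(\chi g)^2e^{-(1-\eta)Q_z/\eps}\md y\md z\le(1+O(\eta))\frac\eps\beta .
\]
We can therefore apply Lemma~\ref{LMMA:Norm}(ii) to $m|_{T'}/m(T')$ with
\[
p=q,\qquad A=\frac{(1+O(\eta))\,\eps}{\beta\,m(T')},\qquad B=C\,m(T')^{-2/q}.
\]
Here $q/(q-2)=d/2$ and $B/A\asymp m(T')^{2/d}/\eps\asymp\eps^{-k/d}$. Together with Lemma~\ref{LMMA:Norm}(i), this gives
\[
\Ent_{m|_{T'}}(f^2)\le(1+O(\eta))\frac\eps\beta\Bigl(\frac{kL}2+C\Bigr).
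\]

Conversely, fix $z\in\cM$ and $0\ne\Phi\in C_c^\infty(\R^d)$, and take $f(x)=\Phi((x-z)/\sqrt\eps)$. Write $\xi=(\xi',y)$ for tangential and normal components at $z$. Then $V(z+\sqrt\eps\xi)/\eps\to Q_z(y)$ locally uniformly, and $m(f\ne0)/m(D)\le C\eps^{k/2}$. By \eqref{EQ:Support},
\[
\liminf_{\eps\to0}\frac{K_\eps}{\eps L}\ge\frac k2\,\frac{\int\Phi^2e^{-Q_z(y)}\md\xi}{\int|\nabla\Phi|^2\md\xi}.
\]
Take $\Phi=\psi(\xi'/R)\varphi(y)$ with a fixed bump function $\psi$, and let $R\to\infty$. Optimizing over $z$ and $\varphi$ gives the lower bound $k/(2\beta)$.
\end{proof}

\section{Comparison with overdamped Langevin dynamics}\label{SEC:Comparison}

We now apply the two theorems to both ways of choosing $\Omega_-$ that appear in \cite{ERY}. We write $E=-\lim_{\eps\to0}\eps\log\LOL$ whenever this limit exists and is finite.

\subsection{Full-level-set setting}

Theorem~\ref{THM:Main} and Lemma~\ref{LMMA:Rough} give the following.

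\begin{corollary}\label{COR:Level}
Assume {\rm(F-a)} and {\rm(F-b)} with $\Omega_-=\{F<F_0\}$, and suppose that $E$ exists. Then
\[
-\lim_{\eps\to0}\eps\log\LHD=\max\{E,h\}.
\]
If $h<E$, then $(1-C\eps)\LOL\le\LHD\le\LOL$. If $h>E$, then $\LHD\sim\Lin$.
\end{corollary}

The optimal rate thus exceeds the bound \eqref{EQ:Old} by the factor $e^{(\min\{E,h\}+o(1))/\eps}$.

\subsection{Switching regions that contain all critical points}

To gain on Langevin dynamics, $\Omega_-$ must contain points where $F>F_0$. We consider the following situation.
\begin{itemize}
\item[\bf(F-d)] $\Omega_-$ is connected, and $\max\{1+|F|,\Delta F\}\le K|\nabla F|^2$ in $\Omega_+$ for some $K$. In Case~I, the outer normal derivative of $F$ on $\partial\Omega$ is nonnegative.
\end{itemize}
On bounded sets, the inequality only asks that $F$ have no critical point in $\overline{\Omega_+}$. At infinity it holds, for example, when $F=|x|^p$ there with $p\ge2$.

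\begin{theorem}\label{THM:Acceleration}
Under {\rm(F-a)}, {\rm(F-b)} and {\rm(F-d)}, we have $\Lout\ge c\eps$, and hence
\[
\LHD=(1+O(\eps L))\,\Lin,\qquad -\lim_{\eps\to0}\eps\log\LHD=h .
\]
If {\rm(F-c)} also holds, then $\LHD\sim p_\eps e^{-h/\eps}$. If $E$ exists, then $\eps\log(\LHD/\LOL)\to E-h$. In particular, the hybrid dynamics is exponentially faster in entropy exactly when $h<E$.
\end{theorem}
\begin{proof}
Let $g\in\cA$ vanish on $\Omega_-$, and write $\|\cdot\|$ for the norm of $L^2(\pe)$. By Lemma~\ref{LMMA:Norm}(i), the bound on $\Lout$ will follow from $N_{\pe}(g)^2\le C\|\nabla g\|^2$. By cutoff, Fatou's lemma and homogeneity, we may assume that $g$ has bounded support and $\|g\|=1$.

Integration by parts, with the sign condition on $\partial\Omega$ in Case~I, gives
\[
\int g^2\bigl(\eps^{-1}|\nabla F|^2-\Delta F\bigr)\md\pe\le2\|g\nabla F\|\,\|\nabla g\| .
\]
For $\eps\le1/(2K)$ it follows that $\|g\nabla F\|\le4\eps\|\nabla g\|$. Consequently, $\int g^2(1+|F|)\md\pe\le C\eps^2\|\nabla g\|^2$, and $u=g\sqrt{\pe}$ satisfies $\|u\|_{H^1(\Omega)}\le C\|\nabla g\|$. Inequality \eqref{EQ:Jensen} is also valid for Lebesgue measure, so
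\[
\Ent_{\pe}(g^2)=\int u^2\log u^2\md x+\int g^2\Bigl(\frac F\eps+\log Z\Bigr)\md\pe
\le\frac q{q-2}\log\|u\|_{L^q}^2+C\eps\|\nabla g\|^2 .
\]
By Sobolev's inequality, the right side is at most $C\|\nabla g\|^2$. Lemma~\ref{LMMA:Norm}(i) gives the required bound on $N_{\pe}(g)$. The remaining claims follow from Lemma~\ref{LMMA:Rough} and Theorems~\ref{THM:Main} and~\ref{THM:Prefactor}.
\end{proof}

\subsection{The radial double well}

Let $F(x)=U(|x|)$ on $\R^d$ and $\Omega_-=\{|x|<r\}$. As in \cite[Section~4]{ERY}, suppose that there are radii $0<r_g<r_s<r_u<r$ with
\[
U'<0\ \text{ on }(0,r_g)\cup(r_s,r_u),\qquad U'>0\ \text{ on }(r_g,r_s)\cup(r_u,\infty),\qquad U''(r_g)>0 .
\]
Write $F_g,F_s,F_u,F_r$ for the values of $U$ at these radii. Assume $F_g<F_u$, (F-a) and (F-d).

\begin{corollary}\label{COR:Radial}
In every dimension, $\LHD\sim(4/K_1)\sqrt\eps\,e^{-(F_r-F_g)/\eps}$. For $d\le3$,
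\[
\LHD\sim\frac{d}{r_g\bigl(1+(d-1)(r_g/r)^d\bigr)}\sqrt{\frac{2\eps\,U''(r_g)}\pi}\;e^{-(F_r-F_g)/\eps}.
\]
If $F_r-F_g<F_s-F_u$, then $\LHD/\LOL$ grows exponentially in $1/\eps$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{THM:Acceleration} in case (a), with $\cM=\{|x|=r_g\}$.

Let $d\in\{2,3\}$, and let $\omega$ be the uniform probability measure on $\mathbb S^{d-1}$. Expand $f(r_g\,\cdot)=\sum_lY_l$ in spherical harmonics. The extension of least energy to $B_r$ is harmonic off $\cM$ and has zero normal derivative on $\partial B_r$. Its $l$th radial profile is proportional to $t^l$ for $t<r_g$, and to $t^l+\frac l{l+d-2}r^{2l+d-2}t^{-(l+d-2)}$ for $r_g<t<r$. Green's formula gives its energy as
\[
|\mathbb S^{d-1}|\,r_g^{d-2}\sum_{l\ge1}\tau_l\|Y_l\|_{L^2(\omega)}^2,\qquad
\tau_l=\frac{2l+d-2}{1+\frac{l+d-2}l\,(r_g/r)^{2l+d-2}} .
\]
Beckner's inequality \cite{Beckner} states that
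\[
\Ent_\omega\Bigl(\bigl(\textstyle\sum_lY_l\bigr)^2\Bigr)\le2\sum_{l\ge1}b_l\|Y_l\|_{L^2(\omega)}^2,\qquad
b_l=\sum_{i=0}^{l-1}\frac{d-1}{d-1+2i}.
\]
Since $d\le3$ and the denominator of $\tau_l$ decreases in $l$,
\[
b_l\le1+(l-1)\frac{d-1}{d+1}\le1+\frac{2(l-1)}d\le\frac{\tau_l}{\tau_1}.
\]
The entropy is therefore at most $(2/\tau_1)\sum_l\tau_l\|Y_l\|^2$. The functions $1+tY_1$, with $t\to0$, show that this constant is optimal. Hence
\[
K_1=\frac{2r_g}{\tau_1}\sqrt{\frac{2\pi}{U''(r_g)}} .
\]
For $d=1$ the same formula holds with $\tau_1=1$. Indeed, the least energy is $(f(r_g)-f(-r_g))^2/(2r_g)$, and the sharp two-point inequality \cite[Lemma~2.5]{MS} reads $\Ent_\omega(f^2)\le\frac12(f(r_g)-f(-r_g))^2$.

Finally, test $\LOL$ with a radial function that rises linearly from $0$ to $1$ on $[r_s-\eta,r_s+\eta]$. Its support has $\pe$-measure tending to zero. Using \eqref{EQ:Support} for $\pe$ and then letting $\eta\to0$, we get $\limsup_{\eps\to0}\eps\log\LOL\le-(F_s-F_u)$. This proves the last claim.
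\end{proof}

\begin{remark}
The condition $F_r-F_g<F_s-F_u$ was found in \cite{ERY} for the mean transition time between the two shells, which is asymptotic to $e^{(F_r-F_g)/\eps}/U''(r_g)$ for the hybrid dynamics. Corollary~\ref{COR:Radial} shows that the same condition accelerates entropy decay. It also shows that the relaxation time $1/\LHD$ exceeds this transition time by a factor of order $\eps^{-1/2}$. The slower step is the spreading of mass over the sphere of minimizers.
\end{remark}

\section{Concluding remarks}\label{SEC:Concl}

At low temperature, the hybrid dynamics converges in entropy at the smaller of its inner and outer rates. The exponent of the inner rate is the height of the switching level above the lowest minimum in $\Omega_-$. Its prefactor is determined by the set of minimizers and the Hessians there, and in codimension one also by the shape of the switching region.

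These results concern a fixed landscape as $\eps\to0$, whereas \eqref{EQ:Old} holds at every temperature. They also require $\nabla F\ne0$ on $\Gamma$, which is somewhat stronger than the smoothness of $\Gamma$ assumed in \cite{ERY}. It would be useful to have estimates that remain uniform when $F_0$ approaches a critical value as $\eps\to0$, or when the dimension grows. All rates here are in continuous time, and we have not addressed the cost of discretizing a diffusion coefficient that is exponentially large on the barriers.

\end{document}
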